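# A sharp pruning threshold for overlapping correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Overlapping correlation clustering seeks label sets whose Jaccard coefficients match given pairwise similarities. Experiments suggest that the ground truth survives the random deletion of most pairs, up to an abrupt threshold. We locate this threshold for noiseless similarities and a uniformly random ground truth, in which each of $n$ objects receives each of $k\ge 20\ln n$ labels independently with probability $1/2$. Put $\kappa=2k/\log_2k$, and let $d_1>\kappa$ solve $d_1-\kappa-\kappa\ln(d_1/\kappa)=\ln n$. Exact recovery, up to renaming the labels, has a sharp threshold at an average of $\max\{2\kappa,d_1,2\ln n\}$ retained similarities per object. For $k\gg\log n\log\log n$ this equals $4k/\log_2k$, which is less than real matrix completion needs by a factor of order $\log k$. For $(\log n)^{\omega(1)}\le k\le n^2$, selecting the pairs adaptively gives no asymptotic saving. The results are information-theoretic, and we give no efficient algorithm. The proof rests on the polynomial Freiman–Ruzsa theorem and on a stability lemma for maps of the cube that preserve most inner products.

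**Keywords** Overlapping clustering · Correlation clustering · Jaccard coefficient · Matrix completion · Sharp threshold

## 1 Introduction

In many clustering applications, computing the similarities is the expensive step. Aligning two proteins or comparing two trajectories takes time, and the number of pairs is quadratic. It is therefore useful to know how few similarities determine the clusters.

Bonchi, Gionis and Ukkonen [3] formulated overlapping clustering as the search for label sets whose Jaccard coefficients match the input. They observed that their local search still finds the ground truth when only a small random fraction of the pairs is kept, and that its behavior changes abruptly at some value of this fraction. They also raised the problem of selecting the pairs actively.

In this paper, we study both matters for a uniformly random ground truth and exact similarities. An object with $k$ possible labels carries $k$ bits. Once the sizes of the label sets are known, a similarity carries about $\frac12\log_2k$ bits, and it is shared by two objects. Counting thus shows that an object needs $4k/\log_2k$ similarities on average. We prove that this many suffice, unless one of two obstructions occurs at a single object.

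Linear algebra cannot explain this, because each object has far fewer equations than unknowns. Over the reals, the equations leave a continuum of solutions besides the rotations. The task is to show that no unexpected solution is binary.

Our contributions are the following:

- We state the sharp threshold for exact recovery, for all $k\ge20\ln n$ and all sampling rates. It has three regimes (Sect. 2).
- We reduce Jaccard coefficients to intersection sizes, and we prove the lower bounds, including one for active selection (Sect. 3).
- We show that above the counting bound almost no entropy is left in the ground truth. The main step is that uncertainty about one cluster makes the similarities of a new object highly informative (Sect. 4).
- We pass from small entropy to exact recovery, using a stability lemma that works at every scale (Sect. 5).

Related work is discussed in Sect. 6, and open problems in Sect. 7.

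## 2 Problem definition

### 2.1 Random pruning

We have objects $V=[n]$ and labels $[k]$. A labeling $\ell$ gives each object a set of labels, and its *clusters* are the $k$ sets $\{u:j\in\ell(u)\}$. We identify $\ell$ with a matrix $X\in\{0,1\}^{n\times k}$ with rows $x_u$. Two labelings are *equivalent* if they differ by a permutation of the columns.

**Problem 1 (PRUNED-RECOVERY)** The ground truth $X$ is uniform on $\{0,1\}^{n\times k}$. Independently, each pair of objects is put in a set $\Omega$ with probability $q\in(0,1]$. Given $\Omega$ and the values
$$s(u,v)=J(\ell(u),\ell(v))=\frac{|\ell(u)\cap\ell(v)|}{|\ell(u)\cup\ell(v)|},\qquad uv\in\Omega,$$
find a labeling equivalent to $X$.

As in [3], the cost of a labeling $\ell'$ is $\sum_{uv\in\Omega}|J(\ell'(u),\ell'(v))-s(u,v)|$. We view $\Omega$ as a graph, and we measure its density by $d=qn$.

### 2.2 The threshold

Throughout, $\log$ has base 2. Put
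$$\kappa=\frac{2k}{\log k},\qquad R(a,b)=a-b-b\ln\frac ab .$$
Let $d_1>\kappa$ solve $R(d_1,\kappa)=\ln n$, and let
$$d^*=\max\{2\kappa,\ d_1,\ 2\ln n\}.$$

**Theorem 1** *Fix $\varepsilon\in(0,1)$, let $n\to\infty$, and let $k\ge20\ln n$.*

*(a) If $d\ge(1+\varepsilon)d^*$, then with probability $1-o(1)$ the ground truth is, up to equivalence, the only labeling with $k$ pairwise distinct clusters and cost zero.*

*(b) If $d\le(1-\varepsilon)d^*$, then every procedure solves* PRUNED-RECOVERY *with probability $o(1)$.*

Each term of $d^*$ is the largest in some range, and each has its own cause.

| Range (rounded) | $d^*$ | Obstruction below $d^*$ |
|---|---|---|
| $\kappa<0.37\ln n$ | $2\ln n$ | some object can exchange two labels unnoticed |
| $0.37\ln n<\kappa<3.26\ln n$ | $d_1$ | some object has too few neighbors |
| $\kappa>3.26\ln n$ | $2\kappa$ | the input has too few bits |

In the last range, the critical number of pairs is $n\kappa$. Active selection does not reduce it when $k$ is superpolylogarithmic.

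**Theorem 2** *Fix $\varepsilon>0$ and let $(\log n)^{\omega(1)}\le k\le n^2$. A procedure that adaptively requests at most $(1-\varepsilon)n\kappa$ similarities recovers a uniformly random ground truth, up to equivalence, with probability $o(1)$.*

### 2.3 Notation

We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. "Whp" means with probability $1-o(1)$. The letter $c$ denotes a small positive constant that may decrease from line to line. It and the constants in $O(\cdot)$ may depend on $\varepsilon$.

The *intersection data* $\mathcal G$ consist of $\Omega$, all sizes $|x_u|$, and the numbers $\langle x_u,x_v\rangle$ for $uv\in\Omega$. They determine the input of Problem 1.

Recovery from $\mathcal G$ is monotone in two ways. It becomes easier as $q$ grows, since pairs can be discarded. It also becomes easier as $k$ decreases, since a procedure can add random columns of its own and remove them from its answer.

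## 3 Problem characterization

### 3.1 From Jaccard coefficients to intersection sizes

**Proposition 1** *If $k\ge20\ln n$ and $d\ge2\ln n$, then whp every zero-cost labeling with $k$ labels has the same intersection data as $X$.*

*Proof* Call a pair *rigid* if the sizes of its intersection and its union are coprime and the latter exceeds $k/2$. A labeling with $k$ labels that matches the Jaccard coefficient of a rigid pair must match both sizes. Hence it matches $|x_u|+|x_v|$.

Whp all $|x_u|$ lie in $[k/3,2k/3]$. Given such an $x_u$, the two sizes for a pair $uv$ are independent shifted binomials with $\Theta(k)$ trials. By unimodality, each is divisible by a prime $p$ with probability at most $1/p+O(k^{-1/2})$. Now
$$\sum_{p\le k}\bigl(1/p+O(k^{-1/2})\bigr)^2\le0.453+o(1).$$
So the pairs at $u$ are rigid independently, each with probability at least $0.54$. Whp every object lies in at least $0.53n$ rigid pairs.

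A set of $t\le n/2$ objects is then left by at least $t(0.53n-t)$ rigid pairs. For $t\le0.02n$, the set $\Omega$ misses all of them with probability at most $n^{-1.02t}$. For larger $t$ the probability is $e^{-\Omega(dn)}$. Also, the larger side of any bipartition contains $\Omega(n^2)$ rigid pairs. By union bounds, the rigid pairs in $\Omega$ whp form a connected graph that is not bipartite.

The sums $|x_u|+|x_v|$ along such a graph determine all sizes. The sizes and the Jaccard coefficients determine the intersections. □

### 3.2 Impossibility results

*Proof of Theorem 1(b)* We give the procedure all of $\mathcal G$. By monotonicity, we may assume $d=\min\{(1-\varepsilon)d^*,n\}$.

We first bound the number of typical inputs. Let $w(j)=1+(j-k/4)^2/k$. Then $\sum_j1/w(j)=O(\sqrt k)$ and $\mathbb E\,w(\langle x_u,x_v\rangle)=O(1)$. For any $m$ fixed pairs, Markov's inequality shows that whp the product of their weights is at most $2^{m\sqrt{\log k}}$. So their intersection sizes whp lie in a fixed set of
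$$k^{(1/2+o(1))m}\tag{1}$$
vectors. We now distinguish three cases.

Suppose $d^*=2\kappa$. By monotonicity we may assume $k\le n^2$. Whp $m=|\Omega|\le(1-\varepsilon/2)n\kappa$. The probability of success is therefore at most
$$o(1)+k!\,(k+1)^n\,k^{(1/2+o(1))m}\,2^{-nk}=o(1).\tag{2}$$

In the other two cases $\kappa=O(\log n)$, so whp any two columns of $X$ differ in at least $n/3$ rows. Changing $o(n)$ rows then never gives an equivalent labeling.

Suppose $d^*=2\ln n$. The objects holding exactly one of the labels 1 and 2 induce a random graph of average degree $(1-\varepsilon+o(1))\ln n$. Whp it has $t$ isolated vertices, where $t\to\infty$ and $t=o(n)$ [2]. Exchanging the two labels at any subset of these vertices preserves $\mathcal G$. This gives $2^t$ inequivalent and equally likely labelings.

Suppose $d^*=d_1$, so that $d$ and $\kappa$ are $\Theta(\log n)$. Since $R$ is homogeneous, $R(d,(1-\varepsilon)\kappa)=(1-\varepsilon)\ln n$. The expected number of objects of degree at most $(1-\varepsilon)\kappa$ is thus $n^{\varepsilon-o(1)}$, and whp there is such an object $u$ [2, Ch. 3]. Reveal all other rows. By (1), the data at $u$ whp take one of $2^{(1-\varepsilon+o(1))k}$ values, whereas $x_u$ has $2^k$ equally likely values. □

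*Proof of Theorem 2* Give the procedure all sizes, and fix its random bits. Whp every intersection size is within $\sqrt k\log n=k^{1/2+o(1)}$ of $k/4$. On this event, $m$ requests have at most $k^{(1/2+o(1))m}$ sequences of answers, and (2) applies. □

## 4 Bounding the number of solutions

Let $\Phi(n,k)=H(X\mid\mathcal G)$. This is the expected logarithm of the number of labelings consistent with $\mathcal G$.

**Proposition 2** *Fix $\varepsilon\in(0,1/4)$. If $d$ is large and $k\le(1/4-\varepsilon)d\log d$, then $\Phi(n,k)=O(nd^{1-c})$.*

### 4.1 Trading objects for labels

We keep $q$ and $d$ fixed, and let the numbers $n'\le n$ of objects and $k'$ of labels vary. Put $\zeta=\varepsilon/100$ and $r=\lceil d^{1-\zeta/2}\rceil$.

Let $\tau(n',k')$ be the entropy of one column given $\mathcal G$. Revealing a column leaves the same model with one label fewer. Hence
$$\tau(n',k')=\Phi(n',k')-\Phi(n',k'-1),$$
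and $\tau(n',\cdot)$ is non-decreasing with values in $[0,n']$.

Now add an object with row $x$ and neighbor set $S$. Writing $X_S$ for the rows in $S$, we have
$$\Phi(n'+1,k')\le\Phi(n',k')+k'-H(X_Sx\mid\mathcal G,S,|x|).\tag{3}$$
The next lemma says that the new similarities pay for the new row, with a surplus proportional to $\tau$.

**Lemma 1** *Let $S$ be a uniformly random set of $D$ objects, where $\varepsilon d\le D\le2d$. If $10r\le k'\le(1/4-\varepsilon/2)D\log d$, then*
$$H(X_Sx\mid\mathcal G,S,|x|)\ge k'+\Bigl(\frac14+\frac\varepsilon{16}\Bigr)\frac{D\log d}{n'}\,\tau(n',k'-r)-O(d^{1-c}).$$

*Proof of Proposition 2* Put $\mu=(q/4)\log d$, $k_i=k-\mu(n-i)$ and $W=d^{1-\zeta/4}$. Extend $\Phi(i,\cdot)$ by linear interpolation, and let $\bar\Phi_i$ be its average over $[k_i,k_i+W]$.

If $k<W$, the bound $\Phi\le nk$ suffices. Otherwise, let $i_0$ be least with $k_{i_0}\ge W$. Then $\bar\Phi_{i_0}=O(nW)$.

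For $i\ge i_0$ we have $0\le k_i\le(qi/4-\varepsilon d)\log d$, so $i\ge4\varepsilon n$. A new object has $(1\pm d^{-1/4})qi$ neighbors, except with probability $e^{-\Omega(\sqrt d)}$. So Lemma 1 applies, and by (3), every $y\in[k_{i+1},k_{i+1}+W]$ satisfies
$$\begin{aligned}\Phi(i+1,y)&\le\Phi(i,y)-\mu\tau(i,\lfloor y\rfloor-r)+O(d^{1-c})\\&\le\Phi(i,y-\mu)+\mu\bigl[\tau(i,\lceil y\rceil)-\tau(i,\lfloor y\rfloor-r)\bigr]+O(d^{1-c}).\end{aligned}$$
Since $\tau$ is monotone, the bracket averages to at most $n(r+2)/W$. As $\mu n=(d/4)\log d$, we get $\bar\Phi_{i+1}\le\bar\Phi_i+O(d^{1-c})$. Sum over $i$ and use $\Phi(n,k)\le\bar\Phi_n$. □

The rest of this section proves Lemma 1. We find a subgroup $\Lambda$ modulo which the columns are almost known. The vector $X_Sx$ then has two sources of entropy: its residue modulo $\Lambda$ encodes $x$, and its position within its coset is almost uniform.

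### 4.2 Revealing a few labels

Fix $S$ and write $k$ for $k'$. Put
$$\lambda=\lfloor(1/2-\zeta)\log d\rfloor,\qquad Q=2^\lambda,\qquad\Gamma=(\mathbb Z/Q)^D.$$
Let $M$ be the largest power of two not exceeding $d^{\zeta/8}$. Let $\alpha=M^{-1/t}$, where $t$ is an absolute constant fixed in Lemma 3.

Let $\sigma$ be uniform on $\{0,\dots,r-1\}$, and let $\mathcal P$ consist of $\mathcal G$, $\sigma$ and the first $\sigma$ columns of $X$. Columns with index above $2r$ are called *free*. They are exchangeable given $\mathcal P$.

Let $a_j\in\Gamma$ be column $j$ of $X_S$, and let $a$ be a generic free column. For a set $B$ of free columns, $a_B$ is their tuple and $\Sigma_B$ is their sum. We write $\Sigma_w$ for a sum of $w$ free columns. *Until the end of Sect. 4.3, all entropies are conditional on $\mathcal P$ unless stated otherwise.*

Let $f$ be a function of free columns outside $B$, where $|B|\le r$. The entropy of $f$ given $\mathcal G$ and the first $i$ columns is non-increasing in $i$. Exchange $B$ with the columns $\sigma+1,\dots,\sigma+|B|$ and average over $\sigma$. This gives $I(f;a_B)\le|B|\log|\mathrm{range}(f)|/r$. In particular, for disjoint sets of columns,
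$$I(\Sigma_w;a_B)\le\xi|B|,\qquad I(a_{B'};a_B)\le\theta\quad\text{if }|B|,|B'|\le M^3,\tag{4}$$
where $\xi=D\lambda/r$ and $\theta=M^6D/r=O(d^{5\zeta/4})$.

For each value of $\mathcal P$, choose a subgroup $\Lambda\le\Gamma$ that minimizes
$$H(a\bmod\Lambda\mid\text{this value})+\alpha\log|\Lambda|.$$
It is generated by vectors with entries in $\{0,\pm1\}$, since those vectors in $\Lambda$ already induce the same partition of $\{0,1\}^D$. Comparison with $\Gamma$ gives $H(a\bmod\Lambda)\le\alpha D\lambda$.

The expected minimum lies in $[0,D]$ and is non-increasing in the number of revealed columns. So the same averaging shows that any subgroup $U$ determined by $\mathcal P$ and $a_C$, where $|C|\le M^3$, satisfies
$$H(a\bmod U\mid a_C)+\alpha\,\mathbb E\log|U|\ \ge\ H(a\bmod\Lambda)+\alpha\,\mathbb E\log|\Lambda|-\theta.\tag{5}$$

Let $\bar\Lambda$ be the image of $\Lambda$ in $\mathbb F_2^D$. A column is determined by its reduction modulo 2, so $H(a\mid a\bmod\Lambda)\le\mathbb E\dim\bar\Lambda$. Vectors that are independent modulo 2 generate a free $\mathbb Z/Q$-module, so $\log|\Lambda|\ge\lambda\dim\bar\Lambda$. Therefore
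$$\mathbb E\log|\Lambda|\ge\lambda H(a)-O(d^{1-c}).\tag{6}$$

### 4.3 Sums of columns fill the subgroup

We use two results on random variables $A,A'$ in a finite vector space over $\mathbb F_2$. Their Ruzsa distance is $\mathrm d[A;A']=H(\tilde A+\tilde A')-\frac12H(A)-\frac12H(A')$, where $\tilde A,\tilde A'$ are independent copies.

- *Entropic Balog–Szemerédi–Gowers* ([20]; [9, Lemma A.2]). Condition both variables on $A+A'=z$. The average over $z$ of their distance is at most $3I(A;A')+2H(A+A')-H(A)-H(A')$.
- *Polynomial Freiman–Ruzsa* [9, Theorem 1.8]. There is a subspace $E$ whose uniform distribution is within distance $11\,\mathrm d[A;A']$ of $A$.

The last distance equals $H(A\bmod E)+\frac12(\log|E|-H(A))$, and it is at least $\frac12|\log|E|-H(A)|$. So both $H(A\bmod E)$ and $\log|E|-H(A)$ are at most $22\,\mathrm d[A;A']$.

Call $U$ *admissible* if $2\Lambda\le U\le\Lambda$ and $U$ is determined by $\mathcal P$ and $a_C$, for a specified set $C$ of free columns. For a set $B$ of $m$ other free columns, put
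$$\rho_B=(a_j\bmod\Lambda)_{j\in B},\qquad g_U(m)=H(\Sigma_B\bmod U\mid\rho_B,a_C).$$
Given $\rho_B$, the sum lies in a known coset of the $\mathbb F_2$-space $\Lambda/U$.

Lemmas 2 and 3 involve at most $M^3$ columns in total. By (4), revealing further columns lowers an entropy of this kind by at most $\theta$. In particular, $g_U(m')\le g_U(m)+\theta$ for $m'\le m$.

**Lemma 2** *If $g_U(2m)\le g_U(m)+\eta$ with $\eta\ge0$, then there is an admissible $U'\ge U$, using $2m$ more columns, with*
$$\mathbb E\log|U'/U|\le g_U(m)+O(\eta+\theta),\qquad g_{U'}(m)=O(\eta+\theta).$$
*The implied constants are absolute.*

*Proof* Take new disjoint sets $B_1,B_2,B_3$ of size $m$. Put $A_i=\Sigma_{B_i}\bmod U$, $g=g_U(m)$ and $\mathcal F=(a_C,\rho_{B_1},\rho_{B_2})$. Given $\mathcal F$, the variables $A_1$ and $A_2$ have entropy in $[g-\theta,g]$ and mutual information at most $\theta$. Their sum has entropy at most $g+\eta$.

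Let $\mathcal F'=(\mathcal F,A_1+A_2)$. The average distance of $A_1$ and $A_2$ given $\mathcal F'$ is at most $2\eta+5\theta$. Applying Freiman–Ruzsa for each value of $\mathcal F'$ gives $U'$ of the stated size, with $H(A_1\bmod U'\mid\mathcal F')=O(\eta+\theta)$. Moreover,
$$H(A_1\mid\mathcal F')=H(A_1,A_2\mid\mathcal F)-H(A_1+A_2\mid\mathcal F)\ge g-\eta-3\theta.$$

Now consider $H(A_1+A_3\mid\mathcal F',\rho_{B_3})$, which is at most $g+\eta$. Split it into the entropy modulo $U'$ and the remainder. Conditioning on $a_{B_1}$ and $a_{B_2}$ shows that the first part is at least $g_{U'}(m)$. Conditioning on $a_{B_3}$ shows that the remainder is at least
$$H(A_1\mid A_1\bmod U',\mathcal F')-\theta\ge g-O(\eta+\theta).$$
The bound on $g_{U'}(m)$ follows. □

Let $\mathrm{def}(m)=\mathbb E\log|\Lambda/2\Lambda|-g_{2\Lambda}(m)$, with $C=\emptyset$. It measures how far a sum of $m$ columns is from filling $\Lambda/2\Lambda$.

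**Lemma 3** $\mathrm{def}(M^2)=O(d^{1-c})$.

*Proof* Let $m\in[M,M^2)$ be a power of two, and let $\eta=\max\{0,\mathrm{def}(m)-\mathrm{def}(2m)\}$. Lemma 2 gives $U_0$ with
$$\mathbb E\log|U_0/2\Lambda|\le g_{2\Lambda}(m)+\gamma,\qquad g_{U_0}(m)\le\gamma,$$
where $\gamma$ is a large absolute constant times $\eta+\sqrt d$.

Put $m_0=m$, and suppose that $g_{U_i}(m_i)\le\gamma/2^i$. Among $m_i/2,\dots,m_i/2^t$ there is an $m_{i+1}$ with $g_{U_i}(2m_{i+1})-g_{U_i}(m_{i+1})\le\gamma/(2^it)$. For $2^i\le M$ we have $\theta=o(\gamma/2^i)$. So if $t$ is a large enough constant, Lemma 2 gives $U_{i+1}$ with
$$\mathbb E\log|U_{i+1}/U_i|\le2\gamma/2^i,\qquad g_{U_{i+1}}(m_{i+1})\le\gamma/2^{i+1}.$$

After $\lfloor(\log M)/t\rfloor$ steps, using at most $4m$ columns, we reach a subgroup $U$ with
$$\mathbb E\log|U/2\Lambda|\le g_{2\Lambda}(m)+5\gamma,\qquad g_U(1)\le2\alpha\gamma+\theta.$$
Since $H(a\bmod U\mid a_C)\le H(a\bmod\Lambda)+g_U(1)$, inequality (5) gives $\mathbb E\log|\Lambda/U|\le3\gamma$. Hence $\mathrm{def}(m)\le8\gamma=O(\eta+\sqrt d)$.

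Together with $\mathrm{def}(2m)\le\mathrm{def}(m)+\theta$, this yields
$$\mathrm{def}(2m)\le\max\{(1-c)\,\mathrm{def}(m),\ O(\sqrt d)\}.$$
Start from $\mathrm{def}(M)\le D$ and iterate $\log M$ times. □

For a $\Gamma$-valued variable $Z$, write $F(Z)=H(Z\mid Z\bmod\Lambda)$. Conditioning on $Z'$ shows that
$$F(Z+Z')\ge F(Z)-I(Z;Z').\tag{7}$$

**Lemma 4** *If $r\le w\le k-2r$, then $F(\Sigma_w)\ge\mathbb E\log|\Lambda|-O(d^{1-c})$.*

*Proof* Take disjoint sets $B_0,\dots,B_{\lambda-1}$ of size $m=M^2$, with union $B$. Put $Z_j=\Sigma_{B_j}$ and $Z=\sum_j2^jZ_j$. We show that $Z$ fills $\Lambda$, and then that adding $Z$ to a long sum hardly changes its entropy.

We have
$$F(Z)\ge\sum_{j<\lambda}H(Z\bmod2^{j+1}\Lambda\mid Z\bmod2^j\Lambda,\rho_B).$$
In term $j$, condition also on $a_{B\setminus B_j}$. What remains is the entropy of $2^jZ_j$ modulo $2^{j+1}\Lambda$. Multiplication by $2^j$ maps $\Lambda/2\Lambda$ onto $2^j\Lambda/2^{j+1}\Lambda$. So term $j$ is at least $\mathbb E\log|2^j\Lambda/2^{j+1}\Lambda|-\mathrm{def}(m)-\theta$. By Lemma 3,
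$$F(Z)\ge\mathbb E\log|\Lambda|-O(d^{1-c}).$$

For a function $T$ of $a_B$, let $\chi(v,T)=I(a_B;\Sigma_v+T)$, where $\Sigma_v$ uses columns outside $B$. For variables $Y,Y'$ we have $I(a_B;Y+Y')\le I(a_B;Y)+I(a_B;Y')+I(Y;Y'\mid a_B)$. With (4), this gives
$$\chi(v+v',T+T')\le\chi(v,T)+\chi(v',T')+\xi(v'+|B|)\tag{8}$$
whenever $v+v'+|B|\le r$.

All entropies in $\Gamma$ lie in $[0,D\lambda]$. So some positive multiple $v\le\sqrt d$ of $m$ satisfies $H(\Sigma_{v+m})-H(\Sigma_v)=O(D\lambda m/\sqrt d)$. For every $j$ we then have
$$\chi(v,Z_j)\le O(D\lambda m/\sqrt d)+\xi|B|=:\chi_0.$$

Build $Z$ by Horner's rule: $T_0=0$ and $T_{i+1}=2T_i+Z_{\lambda-1-i}$. Put $v_i=(2^i-1)v$. Two applications of (8) give
$$\chi(v_{i+1},T_{i+1})\le2\chi(v_i,T_i)+\chi_0+2\xi(v_{i+1}+|B|).$$
With $u=v_\lambda\le d^{1-\zeta}$, it follows that
$$\chi(u,Z)\le Q\chi_0+2\xi Q(\lambda v+|B|)=O(d^{1-c}).$$

Consequently $H(\Sigma_u+Z)\le H(\Sigma_u)+O(d^{1-c})$. By (4), the entropy of $\Sigma_u+Z$ modulo $\Lambda$ is at least that of $\Sigma_u$ minus $\xi|B|$. Subtracting, and using (7) and (4), we obtain
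$$F(\Sigma_u)\ge F(\Sigma_u+Z)-O(d^{1-c})\ge F(Z)-O(d^{1-c}).$$
Finally, (7) and (4) give $F(\Sigma_w)\ge F(\Sigma_u)-\xi u$, and $\xi u=O(d^{1-c})$. □

### 4.4 Hashing modulo a subgroup

The subgroup $\Lambda$ depends on $X$. We therefore need a bound that holds for all candidate subgroups at once.

**Lemma 5** *Let $x$ be uniform on a fixed nonempty set $\mathcal X\subseteq\{0,1\}^k$. With probability at least $1-2^{-d}$ over $X_S$, every $\Lambda\le\Gamma$ generated by vectors with entries in $\{0,\pm1\}$ satisfies*
$$H_x(X_Sx\bmod\Lambda)\ge\min\{\log|\mathcal X|-\zeta\log|\Lambda|,\ (1-3\zeta)D\lambda-\log|\Lambda|\}-O(d^{1-c}).$$

*Proof* Put $c_1=\zeta^3/200$, $\gamma=d^{-2c_1}$ and $\beta=1/(2\log(1/\gamma))$. Write $e(z)=e^{2\pi iz}$, and let $\phi$ be a non-integer multiple of $1/Q$.

We start with a Fourier bound. Let $a,b\in\mathbb C$ satisfy $|a|+|b|=1$, and put $z=\min\{|a|,|b|\}$. For at least one $y\in\{0,1\}$, the arguments of $a$ and $b\,e(\phi y)$ differ by at least $\pi/Q$, so $|a+b\,e(\phi y)|^2\le1-2z/Q^2$. For uniform $y$, then,
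$$\mathbb E|a+b\,e(\phi y)|^{Q^2}\le(1+e^{-z})/2\le2^{-z/2}.$$
Define $p$ by $1-1/p=\beta/Q^2$. Rényi entropy of order $p$ is at most Shannon entropy, and $h(z)\le z\log(1/\gamma)+2\gamma$. Hence
$$\|(a,b)\|_p^{Q^2}\ge2^{-\beta h(z)}\ge2^{-z/2-2\beta\gamma}.$$
Since $p\le Q^2$, the resulting two-point inequality tensorizes by Minkowski's inequality. Thus, for any nonempty $B\subseteq\{0,1\}^k$, any real function $\psi$ and uniform $y\in\{0,1\}^k$,
$$\mathbb E_y\bigl|\mathbb E_{x\in B}\,e(\phi\langle x,y\rangle+\psi(x))\bigr|^{Q^2}\le2^{2\beta\gamma k}|B|^{-\beta}.\tag{9}$$

Next we reduce the number of subgroups. Put $\omega=\lceil\max\{\log|\Lambda|,d^{1-c_1}\}\rceil$ and $j=\lceil\zeta\lambda\rceil$. Starting from $\Lambda_0=0$, add a generator $v$ of $\Lambda$ whenever $2^jv\notin\Lambda_0$. This stops within $\omega/j$ steps. The subgroup $\Lambda^+=\{v:2^jv\in\Lambda_0\}$ contains $\Lambda$ and satisfies $\log|\Lambda^+|\le\omega+Dj$. Given $\omega$, there are at most $3^{D\omega/j}$ possibilities for it. It suffices to bound the entropy modulo $\Lambda^+$.

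Fix $\omega$ and $\Lambda^+$, and number the rows of $X_S$ from 1 to $D$. Let $K_u$ be generated by $\Lambda^+$ and the unit vectors with index above $u$. The quotient $K_{u-1}/K_u$ is cyclic of some order $Q_u$ dividing $Q$, and $\prod_uQ_u=|\Gamma/\Lambda^+|$.

Partition $\mathcal X$ into cells according to $X_Sx\bmod K_u$. This partition depends only on the first $u$ rows. Row $u$ splits a cell $B$ of the previous partition according to $\langle x_u,x\rangle+\psi(x)\bmod Q_u$, where $\psi$ is determined by the earlier rows.

Say that row $u$ *fails* on $B$ if $|B|\ge2^{\zeta\omega}$ and some part has size above $2|B|/Q_u$. Failure requires a nontrivial Fourier coefficient larger than $1/Q$. Both $\gamma k$ and $Q^2\lambda/\beta$ are $o(\omega)$. So by (9) and Markov's inequality, failure has probability at most $2^{-\beta\zeta\omega/2}$.

Call row $u$ *bad* if the cells on which it fails cover more than a $d^{-3}$ fraction of $\mathcal X$. Given the earlier rows, this has probability at most $2^{-\beta\zeta\omega/3}$. Hence more than $\zeta D$ rows are bad with probability at most $2^{D-\beta\zeta^2D\omega/3}$. By the choice of $c_1$, the sum of this bound over all $\omega$ and $\Lambda^+$ is below $2^{-d}$.

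Outside this event, all but a $D/d^3$ fraction of $\mathcal X$ ends in cells of size at most
$$\max\{2^{\zeta\omega},\ |\mathcal X|\,2^DQ^{\zeta D}/|\Gamma/\Lambda^+|\}.$$
The entropy is the average of $\log(|\mathcal X|/|\text{cell of }x|)$, and the claim follows. □

*Proof of Lemma 1* Fix $|x|=w$ with $|w-k/2|\le\sqrt k\log d$. The other values of $w$ have negligible probability.

The law of $(\mathcal G,X_Sx)$ is the same for every $x$ of weight $w$. So we may take $x$ uniform on the set $\mathcal X$ of vectors of weight $w$ supported on the free columns. Here $\log|\mathcal X|=k-O(r)$. Then
$$H(X_Sx\mid\mathcal G)\ge H(X_Sx\bmod\Lambda\mid X,\mathcal P)+F(\Sigma_w).$$
By Lemmas 4 and 5, the right side is at least
$$k+\mathbb E\min\{(1-\zeta)\log|\Lambda|,\ (1-3\zeta)D\lambda-k\}-O(d^{1-c}).$$
We have $k\le(1/2-\varepsilon/2)D\lambda$ and $\log|\Lambda|\le D\lambda$. So the minimum is at least $(1/2+\varepsilon/4)\log|\Lambda|$.

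Now apply (6). By Han's inequality, the average of $H(a\mid\mathcal P)$ over $S$ is at least $(D/n')\,\tau(n',k-r)$. Finally, $(1/2+\varepsilon/4)\lambda\ge(1/4+\varepsilon/16)\log d$. □

## 5 Recovering the ground truth

We now prove Theorem 1(a), starting with recovery from $\mathcal G$. By monotonicity, we may assume $\kappa\ge(\ln n)/10$, because raising $k$ to this level leaves $d^*=2\ln n$. We may also assume $d=(1+\varepsilon)d^*$. Then
$$d=\Theta(\kappa),\qquad k=\Theta(d\log d),\qquad k=O(n\log k).$$
Fix a small $\varepsilon'>0$ such that Proposition 2 applies, with a smaller constant, even after $n$ or $q$ is multiplied by $1-\varepsilon'$.

From now on, the entries of $X$ are written as $\pm1$. Let $\mathcal G^\pm$ consist of $\Omega$ and the inner products of these sign vectors on $\Omega$. Together with the sizes, it determines $\mathcal G$. Hence $H(X\mid\mathcal G^\pm)=O(nk^{1-c})$, also after either reduction.

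Let $Y$ be uniform among the sign matrices consistent with $\mathcal G^\pm$. Then $Y$ is uniformly distributed, and the rows $(x_u,y_u)$ are exchangeable. The law of $(X,Y)$ is symmetric, and it is invariant under signed column permutations of either matrix. We show that whp $Y$ is a signed column permutation of $X$.

### 5.1 Most similarities are determined

Let $\delta=\Pr[\langle x_1,x_2\rangle\ne\langle y_1,y_2\rangle]$. Expose $\Omega$ as the union of two independent sets, with rates $(1-\varepsilon')q$ and at least $\varepsilon'q$. Let $N$ be the number of matrices consistent with the first set.

Some one of these matrices disagrees with $X$ on at least $t$ pairs and survives the second set with probability at most $Ne^{-\varepsilon'qt}$. So the expected number of disagreements of $Y$ is at most $(\mathbb E\ln N+1)/(\varepsilon'q)$. Therefore $\delta\le k^{-c}$.

Let $s\ge(1-\varepsilon')n$, and draw a fresh set of pairs of $[s]$ with rate $q$. Given $Y_{[s]}$, each inner product of $X$ on these pairs has entropy at most $h(\delta)+\delta\log(k+1)$. Once these inner products are known, $X_{[s]}$ has entropy $O(nk^{1-c})$. Thus
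$$H(Y_{[s]}\mid X_{[s]})=H(X_{[s]}\mid Y_{[s]})=O(nk^{1-c}).\tag{10}$$

### 5.2 A stability lemma

We use the theorem of Friedgut, Kalai and Naor [8] in the following form. For $v\in\mathbb R^k$ and uniform $x^\circ\in\{\pm1\}^k$, the squared distance from $v$ to the nearest signed standard basis vector is $O(\mathbb E(|\langle v,x^\circ\rangle|-1)^2)$. We write $\mathrm{dist}$ for Hamming distance.

**Lemma 6** *Let $x,y\in\{\pm1\}^k$ be random, with $\mathrm{dist}(x,y)\le W$ always, and let $(x',y')$ be an independent copy. Suppose that*

- *$H(x)$ and $H(y)$ are at least $k-K$;*
- *$\mathbb Exx^T$ and $\mathbb Eyy^T$ have operator norm at most $L$, where $L\ge1$;*
- *$\Pr[\langle x,x'\rangle\ne\langle y,y'\rangle]\le\delta'$.*

*Then, for large $k$, some signed permutation $P$ satisfies*
$$\mathbb E\,\mathrm{dist}(Px,y)\le(L\log k)^{O(1)}\bigl(K+W\sqrt{\delta'}\bigr)+O(1/k).$$

*Proof* Put $m_i=\mathbb E[x_i\mid x_1,\dots,x_{i-1}]$ and $\bar x=x-m$. By Pinsker's inequality, $\mathbb E\|m\|^2\le2K$. The coordinates of $\bar x$ are martingale differences. So $\bar x$ has covariance $\mathrm{diag}(1-\mathbb Em_i^2)$, and
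$$\Pr[|\langle v,\bar x\rangle|\ge t]\le2e^{-t^2/(2\|v\|^2)}.$$
Decompose $y=\bar y+m^y$ in the same way. For $e=y-x$, we have $\|e\|^2\le4W$ and $\|\mathbb Eee^T\|\le4L$.

We first show that $y$ is nearly linear in $x$. Let
$$\Delta=\langle y,y'\rangle-\langle x,x'\rangle=\langle e,y'\rangle+\langle x,e'\rangle.$$
The part $\langle e,\bar y'\rangle+\langle\bar x,e'\rangle$ has fourth moment $O(W^2)$, and the rest has second moment $O(LK)$. Since $\Delta=0$ with probability at least $1-\delta'$, Cauchy–Schwarz gives $\mathbb E\Delta^2=O(\eta)$, where $\eta=LK+W\sqrt{\delta'}$.

Put $B=\mathbb E\bar yy^T$ and $F=\mathbb E\bar ye^T$. Averaging $\bar y'\Delta$ over the primed copy gives $Be+Fx$. The covariance of $\bar y$ is at most the identity, so Bessel's inequality gives $\mathbb E\|Be+Fx\|^2=O(\eta)$. For the same reason, $\|F\|\le2\sqrt L$ and $\|\mathbb E\bar y(m^y)^T\|_F^2\le2K$. Hence $\|B-\mathrm{Id}\|_F^2=O(K)$. With $N=\mathrm{Id}-F$, we conclude that
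$$\mathbb E\|y-Nx\|^2=O(\eta),\qquad\|N\|\le3\sqrt L.$$

Let $n_j$ be row $j$ of $N$, and let $b=1/\log k$. Call $j$ *regular* if each of
$$\mathbb E(y_j-\langle n_j,x\rangle)^2,\qquad\mathbb E\langle n_j,m\rangle^2,\qquad\sum_in_{ji}^2\,\mathbb Em_i^2$$
is at most $c_0b^4/L$, where $c_0$ is a small absolute constant. Each quantity sums over $j$ to $O(\eta)$. So only $O(L\eta/b^4)$ indices are irregular.

Couple $x$ with a uniform $x^\circ$, one coordinate at a time, so that $x_i\ne x_i^\circ$ with conditional probability $|m_i|/2$. Then $x-m-x^\circ$ consists of martingale differences with variances at most $2\mathbb E|m_i|$. For regular $j$,
$$\mathbb E\langle n_j,x-x^\circ\rangle^2\le2\mathbb E\langle n_j,m\rangle^2+4\|n_j\|\Bigl(\sum_in_{ji}^2\mathbb Em_i^2\Bigr)^{1/2}=O(\sqrt{c_0}\,b^2).$$
By [8], $n_j$ is within distance $b$ of a signed basis vector $v_j$, with index $i(j)$, say. Since $\|N\|\le3\sqrt L$, each index occurs as $i(j)$ only $O(L)$ times.

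Now write
$$y_j-\langle v_j,x\rangle=(y_j-\langle n_j,x\rangle)+\langle n_j-v_j,\bar x\rangle+\langle n_j,m\rangle-\langle v_j,m\rangle.$$
If the left side is nonzero, some term on the right has absolute value at least $1/2$. For the second term this has probability at most $k^{-2}$. For the others we use Markov's inequality. So the probabilities $\pi_j=\Pr[y_j\ne\langle v_j,x\rangle]$ sum over regular $j$ to $O(\eta+1/k)$.

Discard the irregular indices and those with $\pi_j>1/10$. If two remaining indices $j<j'$ have $i(j)=i(j')$, then $|\mathbb Ey_jy_{j'}|\ge0.6$, so $\mathbb E(m^y_{j'})^2\ge0.36$. There are $O(K)$ such $j'$, and we discard them too. The remaining vectors $v_j$ extend to the rows of the required $P$. □

### 5.3 Most objects are determined

**Lemma 7** *Whp, after a signed permutation of its columns, $Y$ agrees with $X$ in all but $k^{-c}n$ rows.*

*Proof* For $W\ge0$, consider the fraction of rows with $\mathrm{dist}(x_u,y_u)>W$, minimized over signed column permutations of $Y$. Let $\eta(W)$ be its expectation. We lower $W$ in a bounded number of rounds.

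*One round.* Fix $W\ge1$, put $\eta=\eta(W)$, and apply a uniformly random minimizer to $Y$. The rows stay exchangeable. The law of the new pair is invariant under simultaneous signed permutations, so $Y$ stays uniform.

Call $u$ *good* if $\mathrm{dist}(x_u,y_u)\le W$. Let $z_u=(x_u,y_u)$ if $u$ is good, and $z_u=\bot$ otherwise. Put $Z_s=(z_1,\dots,z_s)$. Suppose that $s_0<s_1\le(1-\varepsilon'/2)n$, and that for $s_0\le s\le s_1$,
$$H(Z_s\mid X_{[s]})\le\beta,\qquad H(Z_s\mid Y_{[s]})\le\beta,\qquad H(Z_s)\le s(1-\eta)k+\beta.\tag{11}$$

The rows of $X$ are independent, so $I(Z_s;x_{s+1})\le\beta/(n-s)$. The same holds for $Y$. Given $Z_s$ and whether $s+1$ is good, both $x_{s+1}$ and $y_{s+1}$ thus have entropy at least $k-K$, where $K=O(\beta/n)+h(\eta)$.

It follows that the non-increasing sequence $H(z_{s+1}\mid Z_s)$ stays between $(1-\eta)k-K$ and $(1-\eta)k+\beta/s_0$. So for some $s$,
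$$I(z_{s+1};z_{s+2}\mid Z_s)\le\iota:=\frac{K+\beta/s_0}{s_1-s_0}.$$
Take two independent draws from the law of $z_{s+1}$ given $Z_s$. By Pinsker's inequality, they are both good and have unequal inner products with probability at most $\delta+\sqrt\iota$, on average over $Z_s$.

By exchangeability, $\mathbb E[x_{s+1}x_{s+1}^T\mid Z_s]\preceq\mathbb E[X^TX\mid Z_s]/(n-s)$. Also, $\|X\|^2=O(n+k)$ except with probability $e^{-n}$ [21, Theorem 4.4.5]. So this matrix and its analogue for $Y$ have norm $O(\log k)$, outside a set of values of $Z_s$ of probability $2ke^{-n}$.

Exclude that set, and also the values of $Z_s$ for which $s+1$ is good with probability below $1/2$. For the other values, apply Lemma 6 conditionally on $s+1$ being good. By Jensen's inequality, we obtain a signed permutation $P$ depending on $Z_s$ and an event $\mathcal E$ of probability at least $1-3\eta-2ke^{-n}$ with
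$$\mathbb E[\mathrm{dist}(Px_{s+1},y_{s+1})\mathbf 1_{\mathcal E}]\le(\log k)^{O(1)}\bigl(K+W(\delta+\sqrt\iota)^{1/2}\bigr)+O(1/k).\tag{12}$$
The same $P$ serves every row after $s$.

*The first round.* Take $W=k$, so that $\eta=0$. Take $s_0=\lceil(1-\varepsilon')n\rceil$ and $s_1=\lfloor(1-\varepsilon'/2)n\rfloor$. By (10), condition (11) holds with $\beta=O(nk^{1-c})$, and then (12) is at most $k^{1-c}$. By exchangeability, any fixed set of at most $\varepsilon'n/2$ objects has a signed permutation under which its expected total distance is at most $nk^{1-c}$.

Split $V$ into $O(1)$ blocks of sizes between $\varepsilon'n/8$ and $\varepsilon'n/4$. Choose such a permutation for the union of the first block with each other block. Except with probability $e^{-\Omega(n)}$, any two distinct signed columns of $X$ differ on a third of the first block. So the chosen permutations differ in $O(k^{1-c})$ coordinates in expectation, and any one of them serves all of $V$. By Markov's inequality, $\eta(k^{1-c_2})\le k^{-c_2}$ for some constant $c_2>0$.

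*Later rounds.* Let $1\le W\le k^{1-c_2}$. Take $s_0=\lceil nk^{-c_2/2}\rceil$ and $s_1=2s_0$. Specifying $y_u$ from $x_u$, or $x_u$ from $y_u$, or the symbol $\bot$, takes $O(W\log k)$ bits. So (11) holds with $\beta=O(s_0W\log k)$.

Then (12) is at most $(\log k)^{O(1)}(Wk^{-2c_3}+h(\eta))$, where $c_3>0$ does not depend on $W$. We give up the first $s$ rows and apply Markov's inequality, noting that distances are integers. This gives
$$\eta(Wk^{-c_3})\le(\log k)^{O(1)}\bigl(k^{-c}+\eta+h(\eta)\bigr).$$
After at most $1/c_3+1$ rounds we have $W<1$ and $\eta(W)\le k^{-c}$. A last use of Markov's inequality proves the lemma. □

### 5.4 All objects are determined

*Proof of Theorem 1(a)* Fix a small $\gamma>0$. We claim that whp:

1. Every nonempty set of at most $k^{-c}n$ objects contains an object with at most $\gamma d$ neighbors in the set.
2. For every $u$ and every sign vector $y\ne x_u$, more than $\gamma d$ neighbors $v$ of $u$ satisfy $\langle y-x_u,x_v\rangle\ne0$.

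A set of size $t$ violating claim 1 spans at least $\gamma dt/2$ edges. So claim 1 fails with probability at most
$$\sum_{1\le t\le k^{-c}n}\Bigl[\frac{en}t\Bigl(\frac{et}{\gamma n}\Bigr)^{\gamma d/2}\Bigr]^t=o(1).$$

For claim 2, fix $u$ and $x_u$, and let $w=\mathrm{dist}(y,x_u)$. A random $x_v$ is orthogonal to $y-x_u$ with probability at most $\min\{1/2,w^{-1/2}\}$.

There are $2^{o(d)}$ vectors $y$ with $w\le k/\log^3k$. For each of them, the number of neighbors that detect $y$ is binomial with mean at least $(1-o(1))d/2$. By Chernoff's bound, claim 2 fails for one of these vectors with probability at most $e^{-R(d/2,\gamma d)+o(d)}$. For small $\gamma$ this is $o(1/n)$, because $d\ge2(1+\varepsilon)\ln n$.

For larger $w$ we use $d\ge(1+\varepsilon)d_1$. By Chernoff's bound and the homogeneity of $R$, the object $u$ has at least $D_0=\lceil(1+\varepsilon/2)\kappa\rceil$ neighbors, except with probability $n^{-1-\varepsilon/2}$. Using only $D_0$ of them, claim 2 fails for some such $y$ with probability at most
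$$2^k\,2^{D_0}\,(k/\log^3k)^{-(D_0-\gamma d)/2}=2^{-\Omega(k)}=o(1/n).$$
A union bound over $u$ proves claim 2.

Align $Y$ as in Lemma 7, and let $T$ be the set of rows in which it differs from $X$. If $T$ is nonempty, claim 1 gives $u\in T$ with at most $\gamma d$ neighbors in $T$. Every other neighbor $v$ has $y_v=x_v$, so $\langle y_u-x_u,x_v\rangle=0$. This contradicts claim 2. Hence whp $Y$ is a signed column permutation of $X$.

The bounds for claim 2 hold for every fixed $x_u$. Applied to the all-ones vector, with all objects as neighbors, they show that whp negating any nonempty set of columns changes some size $|x_v|$. So the sizes determine the signs, and $X$ can whp be recovered from $\mathcal G$ up to equivalence.

We return to the original $k$ and $q$. Given $\mathcal G$, the ground truth is uniform on the consistent labelings. Since recovery succeeds whp, the class of $X$ whp contains more than half of them. Whp $X$ has distinct clusters. Any other class with distinct clusters would also have $k!$ members, so no such class is consistent with $\mathcal G$. Proposition 1 transfers this conclusion to labelings of cost zero. □

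## 6 Related work

### 6.1 Recovering overlapping clusters

The objective function, the pruning experiment and the question of active selection come from Bonchi et al. [3]. Huleihel et al. [11] study the query complexity of overlapping clusters under same-cluster queries. Chen, Suh and Goldsmith [6] give recovery thresholds for discrete variables from noisy pairwise differences. In our model the observations are inner products, so the value at one object does not propagate along an edge.

### 6.2 Binary factorization and matrix completion

Kueng and Tropp [13] prove uniqueness of a binary factorization, and compute it efficiently, under a condition that forces $k=O(\sqrt n)$. Chen et al. [5] give a polynomial-time algorithm for sparse random label sets. Kim and Kirkland [12] study distinct binary matrices with equal Gram matrices. Barbier et al. [1] argue, by numerical and mean-field methods, for a factorization transition in a noisy model with $k$ proportional to $n$. These works are given the whole matrix.

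Matrix completion [4] allows missing entries. For $k\le n$, however, completing a real matrix of rank $k$ needs order $nk$ entries, its number of degrees of freedom. Theorem 1 shows that about $2nk/\log k$ entries suffice for uniformly random binary factors when $k\gg\log n\log\log n$.

### 6.3 Triangulation

When all other objects are known, recovering one object is a coin-weighing problem. The number $\kappa$ is the classical lower bound of Erdős and Rényi [7]. Lladser and Paradise [14] study the corresponding question for Jaccard distances. In Problem 1, no object is known in advance.

### 6.4 Techniques

Revealing a few variables to decorrelate the others is due to Montanari [17] and to Raghavendra and Tan [18]. Integrating entropy increments to reach a counting bound is in the spirit of the Maxwell construction [16].

Lemma 2 rests on the theorems of Gowers, Green, Manners and Tao [9] and of Tao [20]. Studying integer sums through their reductions modulo 2 follows Green, Manners and Tao [10]. Inequality (9) plays the role of the anti-concentration theorem of Rao and Yehudayoff [19]. The coupling in Lemma 6 is Marton's [15].

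## 7 Conclusions and future work

We located the pruning threshold of overlapping correlation clustering with the Jaccard coefficient, for a uniformly random ground truth with $k\ge20\ln n$ labels and no noise. It is set by the counting bound and by two obstructions at single objects.

The main open problem is computational. Our procedure searches over all labelings, and we do not know whether any polynomial-time method, local search included, works near the threshold.

Our model also has dense label sets, whereas in many applications an object has only a few labels. It would be interesting to find the threshold in that case, under noise, and for the set-intersection measure of [3].
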